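\documentclass[12pt,authoryear]{elsarticle}
\journal{}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sumf}{\sum_{\mathrm{frames}}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{On the Lamkin--Tkocz inequality without independence: Thresholds for log-convexity under finite exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\ldots,X_N$ be nonnegative exchangeable random variables with a finite moment of order $p\geq1$, and let $b_n$ be the $p$th moment of the mean of the first $n$ of them. Under independence, $b_n^2\leq b_{n-1}b_{n+1}$ for every $p\geq 1$. We show that this can fail for sampling without replacement from a population of zeros and ones, and we locate the transition. The least $N$ that forces the inequality at a given $n\geq2$ is $n(1+1/n)^p$, up to a factor polynomial in $1+p/n$. For $N=n+1$, the transition occurs at $p=\kappa n+O(1)$, where $\kappa=1.2564\ldots$ solves $e^\kappa=1+2\kappa$. The threshold on $p$ for the whole sequence $b_1,\ldots,b_N$ to be log-convex for all such random variables is $\log_{3/2}N+O(\log\log N)$.
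\end{abstract}

\begin{keyword}
finite exchangeability \sep hypergeometric distribution \sep log-convexity \sep moments of averages \sep sampling without replacement
\MSC[2020] 60E15 \sep 60G09 \sep 05A20 \sep 26D15
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $X_1,\ldots,X_N$ be nonnegative and exchangeable, with $\EE(X_1^p)<\infty$ for some $p\geq1$. Write $\bar X_n=(X_1+\cdots+X_n)/n$ and $b_n=\EE(\bar X_n^p)$. The sample means form a reverse martingale, so exchangeability alone makes $b_n$ nonincreasing. We ask to what extent it also yields
\begin{equation}\label{eq:LC}
b_n^2\leq b_{n-1}b_{n+1}.
\end{equation}

For i.i.d.\ summands, \eqref{eq:LC} was conjectured by \citet{LT}, who verified it for integers $p\leq\sqrt n$. \citet{JL} treated Gamma summands, as well as integer moments of Poisson summands. \citet{O} settled the Bernoulli case through a convex-order comparison for hypergeometric variables, and \citet{GMR} then proved the whole conjecture.

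These last two proofs both rest on a statement about a finite population, which compares products of means over \emph{disjoint} blocks. Independence enters only at the end, to factor the expectation of such a product. It is therefore natural to suspect that it can be dropped, all the more since de Finetti's theorem extends \eqref{eq:LC} to infinite exchangeable sequences. Yet \eqref{eq:LC} fails for hypergeometric variables themselves. If $p=4$ and one samples without replacement from $(0,1,1)$, then
\[
b_1b_3=\frac23\cdot\frac{16}{81}<\Big(\frac38\Big)^2=b_2^2.
\]
The finite de Finetti theorem of \citet{DF} restores \eqref{eq:LC} for large $N$ only up to an additive error. To our knowledge, it was not known whether, for arbitrary $n$ and $p$, some finite $N$ suffices for the exact inequality.

We prove that one does, and that the least such $N$ is $n(1+1/n)^p$ up to a factor polynomial in $1+p/n$. For the shortest possible length $N=n+1$, we find the threshold on $p$ up to an additive absolute constant. In both cases the matching example is a population of ones with a single zero. We do not determine the optimal polynomial factor or additive constant.

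The main proof expresses $b_{n-1}b_{n+1}-b_n^2$ through two independent samples from one population. The samples may now overlap, and this creates a negative term modeled on Muirhead's identity for Newton's inequalities \citep[Section~2.22]{HLP}. We absorb it into two positive terms, one of which also comes from the overlap. These terms are obtained by using the averaging weights $x_j/(x_i+x_j)$ of \citet{GMR} on overlapping samples.

Section~\ref{sec:definitions} reduces the problem to finite populations and introduces the three terms. Section~\ref{sec:results} states the theorems and the two lemmas behind them, and Section~\ref{sec:proofs} contains the proofs.

\section{Definitions and notation}\label{sec:definitions}

Throughout, $n\geq2$ and $N\geq n+1$ are integers, $p\geq1$ is real, and $t_\pm=\max\{\pm t,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Put
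\[
v=\frac pn,\qquad \Theta=\Big(1+\frac1n\Big)^p,\qquad \lambda=\frac{n^2}{n^2-1},\qquad D(z,y)=z^p-y^p-py^{p-1}(z-y),
\]
so that $2^v\leq\Theta\leq e^v$ and $D(z,y)\geq0$ for $y,z>0$. Let $\kappa=1.2564\ldots$ be the positive root of $e^\kappa=1+2\kappa$. As $s\mapsto(e^s-1)/s$ is convex,
\begin{equation}\label{eq:kappa}
\frac{e^s-1}{s}\leq1+\frac s\kappa\quad(0<s\leq\kappa),\qquad
\frac{e^s-1}{s}\geq1+\frac s\kappa\quad(s\geq\kappa).
\end{equation}

Let $N^*(n,p)$ be the least $N\geq n+1$ such that \eqref{eq:LC} holds for all nonnegative exchangeable $X_1,\ldots,X_N$ with finite $p$th moment, with $N^*(n,p)=\infty$ if there is none. By passing to an initial segment, every $N\geq N^*(n,p)$ has the same property.

A \emph{population} is a vector $x\in[0,\infty)^N$. For a set $S$ of indices, let $x_S=\sum_{i\in S}x_i$ and $\bar x_S=x_S/|S|$. Sampling without replacement from $x$ gives an exchangeable sequence with
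\[
b_k=\binom Nk^{-1}\sum_{|S|=k}\bar x_S^{\,p}.
\]
Conditionally on its order statistics, every exchangeable vector is of this form. By the Cauchy--Schwarz inequality, \eqref{eq:LC} is preserved by mixtures. It is thus enough to prove it for populations, and by continuity for populations with positive entries.

Fix a positive population. A \emph{pair} is an ordered pair $(S,S')$ of $n$-element sets of indices. With it we associate
\[
\begin{gathered}
I=S\cap S',\qquad U=S\setminus S',\qquad U'=S'\setminus S,\qquad V=U\cup U',\\
r=|U|=|U'|,\qquad A=x_S,\qquad A'=x_{S'},\qquad M=\max\{A,A'\}.
\end{gathered}
\]
A \emph{frame} is a tuple $(R,R',i,j)$, where $|R|=|R'|=n-1$ and $i,j$ are distinct indices outside $R\cup R'$. Equivalently, it is the pair $(S,S')=(R\cup\{i\},R'\cup\{j\})$ together with a choice of $(i,j)\in U\times U'$. A frame inherits the notation of this pair, and we also write $a=x_R$ and $a'=x_{R'}$. Each of the exchanges $R\leftrightarrow R'$ and $i\leftrightarrow j$ is an involution of the set of frames preserving $r$ and $S\cup S'$.

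Attach to each frame the random variable
\[
Z=\begin{cases}
\lambda a(a'+x_i+x_j)&\text{with probability }x_j/(x_i+x_j),\\
\lambda a'(a+x_i+x_j)&\text{with probability }x_i/(x_i+x_j).
\end{cases}
\]
Then $\EE(Z)=\lambda(AA'-x_ix_j)$, and
\begin{equation}\label{eq:Z}
\EE(Z)-AA'=\lambda\Big(\frac{AA'}{n^2}-x_ix_j\Big),\qquad \Var(Z)=\lambda^2x_ix_j(a-a')^2.
\end{equation}
Finally, with $\Delta(t)=(t+x_i)^p-(t+x_j)^p$, define
\begin{gather*}
\cB=\sumf\frac{\EE[D(Z,AA')]}{r(r+1)},\qquad
\cC=\sumf\frac{p(AA')^{p-1}\{\EE(Z)-AA'\}}{r(r+1)},\\
\cL=\frac1{(n+1)(N-n+1)}\sum_{\mathrm{frames}:\,x_i>x_j}\frac{\Delta(a)\Delta(a')}{r}.
\end{gather*}

\section{Results}\label{sec:results}

Our main result gives the length that an exchangeable sequence must have for \eqref{eq:LC} to be guaranteed.

\begin{theorem}\label{thm:length}
There are absolute constants $c,C>0$ such that, for all $n\geq2$ and $p\geq1$,
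\begin{equation}\label{eq:length}
c\Big(1+\frac pn\Big)^{-2}\leq\frac{N^*(n,p)}{n(1+1/n)^p}\leq C\Big(1+\frac pn\Big)^{38}.
\end{equation}
If $p\geq3n$ and $n+1\leq N<n\Theta/(72v^2)$, then \eqref{eq:LC} fails for the population $(0,1,\ldots,1)$ of size $N$.
\end{theorem}

The finiteness of $N^*(n,p)$ already contains the i.i.d.\ inequality for $p\geq1$. The next theorem concerns the case in which only the $n+1$ variables occurring in \eqref{eq:LC} are assumed exchangeable.

\begin{theorem}\label{thm:short}
There is an absolute constant $C_0$ such that, for all $n\geq2$:
\begin{enumerate}
\item[(a)] if $1\leq p\leq\max\{2,\kappa n-C_0\}$, then $N^*(n,p)=n+1$;
\item[(b)] if $p\geq\kappa n+C_0$, then \eqref{eq:LC} fails for the population $(0,1,\ldots,1)$ of size $n+1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:whole}
There is an absolute constant $C$ such that the following holds for $N\geq3$. If $1\leq p\leq\log_{3/2}N-C\log\log N$, then $b_1,\ldots,b_N$ is log-convex for all nonnegative exchangeable $X_1,\ldots,X_N$ with finite $p$th moment. If $p\geq\log_{3/2}(3N)$, then it is not log-convex for the population $(0,1,\ldots,1)$.
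\end{corollary}

The upper bound in \eqref{eq:length} comes from an exact decomposition and a comparison of its terms.

\begin{lemma}\label{lem:identity}
For every positive population,
\begin{equation}\label{eq:identity}
n^{2p}\binom N{n-1}\binom N{n+1}(b_{n-1}b_{n+1}-b_n^2)=\cB+\cC-\cL.
\end{equation}
For a pair $(S,S')$ and indices $k\in I$, $l\in S$, put $\delta=(x_k-x_l)_+$ and
\[
\Gamma(S,S',k,l)=\frac{pA^{p-1}\delta\,\{(A')^p-(A'-\delta)^p\}}{(n^2-1)(r+1)}.
\]
Then
\begin{equation}\label{eq:C1}
\cC\geq\sum_{S,S'}\ \sum_{k\in I,\,l\in U}\Gamma(S,S',k,l)\geq0.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:absorb}
There are absolute constants $C_1,n_0$ such that $\cL\leq\cB+\cC$ for every positive population in each of the following cases:
\begin{enumerate}
\item[(a)] $p\geq2$ and $N\geq C_1p^2n^8\Theta$;
\item[(b)] $n\geq n_0$, $1\leq v\leq n^{1/4}$ and $N\geq C_1v^{3/2}n\Theta$.
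\end{enumerate}
\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:identity}}

Put $m=N-n$. The left-hand side of \eqref{eq:identity} is
\begin{equation}\label{eq:expanded}
\sum_{|R|=n-1,\,|T|=n+1}(\lambda x_Rx_T)^p-\frac{nm}{(n+1)(m+1)}\sum_{S,S'}(AA')^p.
\end{equation}
If a weight $\xi$ on frames is invariant under both involutions, then
\begin{equation}\label{eq:sym}
\sumf\xi\,\{\lambda a(a'+x_i+x_j)\}^p=\sumf\xi\,\EE(Z^p).
\end{equation}
Indeed, $i\leftrightarrow j$ allows us to replace both probabilities in the definition of $Z$ by $1/2$, and $R\leftrightarrow R'$ interchanges its two values.

For a frame, the set $T=R'\cup\{i,j\}$ satisfies $|T\setminus R|=r+1$, so $(R,T)$ arises from exactly $r(r+1)$ frames. A pair carries $r^2$ frames. By \eqref{eq:sym}, the first sum in \eqref{eq:expanded} therefore equals
\[
\sumf\frac{\EE(Z^p)}{r(r+1)}=\cB+\cC+\sum_{S,S'}\frac r{r+1}(AA')^p.
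\]
Next, call $(R\cup\{i\},R'\cup\{i\})$ the \emph{doubled pair} of a frame, and let
\[
Q=(a+x_i)(a'+x_i).
\]
A pair with parameter $r$ is the doubled pair of $(n-r)(m-r)$ frames, each with parameter $r+1$. Expanding $\Delta(a)\Delta(a')$ and using $i\leftrightarrow j$, we find
\[
(n+1)(m+1)\cL=\sumf\frac{Q^p-(AA')^p}{r}
=\sum_{S,S'}\Big\{\frac{(n-r)(m-r)}{r+1}-r\Big\}(AA')^p.
\]
The expression in braces equals $nm-(n+1)(m+1)r/(r+1)$, which proves \eqref{eq:identity}.

By \eqref{eq:Z}, summing over $(i,j)$ gives
\[
\cC=\lambda p\sum_{S\neq S'}\frac r{r+1}(AA')^{p-1}(\bar x_S\bar x_{S'}-\bar x_U\bar x_{U'}).
\]
The last factor may be replaced by $(\bar x_S-\bar x_U)(\bar x_{S'}+\bar x_{U'})$, since the difference is antisymmetric in $(S,S')$. Also, $nr(\bar x_S-\bar x_U)=\sum_{k\in I,\,l\in U}(x_k-x_l)$. Hence
\[
\cC=\frac p{n^2-1}\sum_{S\neq S'}\frac{A^{p-1}}{r+1}\sum_{k\in I,\,l\in U}(x_k-x_l)\{(A')^p+n\bar x_{U'}(A')^{p-1}\}.
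\]
The involution
\begin{equation}\label{eq:involution}
(S,S',k,l)\longmapsto\big(S,(S'\setminus\{k\})\cup\{l\},l,k\big)
\end{equation}
preserves $A$, $U'$ and $r$, and changes $A'$ to $A'-x_k+x_l$. Add each term with $x_k>x_l$ to its image. The parts containing $(A')^p$ give $\Gamma(S,S',k,l)$, and the parts containing $\bar x_{U'}$ have a nonnegative sum. This proves \eqref{eq:C1}.

\subsection{Proof of Lemma~\ref{lem:absorb}}

In both cases $p\geq2$, and we may assume $N\geq4n$.

\medskip\noindent\emph{Step 1: lower bounds for $\cC$.}
Let $\chi(t)=t_+^2/(1+t_+)$, which is convex and nondecreasing. For a given pair and $t\geq0$, let $\psi(t)=\min\{1,pt/A\}\min\{1,pt/A'\}$. Since $(1-s)^p\leq1/(1+ps)$ on $[0,1]$,
\begin{equation}\label{eq:Gamma}
\frac{(n^2-1)(r+1)}{(AA')^p}\,\Gamma(S,S',k,l)\geq\frac{p\delta}{A}\cdot\frac{p\delta}{A'+p\delta}
\geq\max\Big\{\chi\Big(\frac{p\delta}M\Big),\frac{\psi(\delta)}2\Big\}.
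\end{equation}
Let $l\in U$ and $x_k>x_l$. By \eqref{eq:Gamma}, the quantity $(AA')^p\psi(|x_k-x_l|)/\{n^2(r+1)\}$ is at most $2\Gamma(S,S',k,l)$. The same quantity for the image under \eqref{eq:involution} is at most $\Gamma(S,S',k,l)$, because $(A')^p-(A'-\delta)^p\geq p\delta(A'-\delta)^{p-1}$. Using \eqref{eq:C1} and the symmetry $S\leftrightarrow S'$, we obtain
\begin{align}
\sum_{S,S'}\frac{(AA')^p}{r+1}\sum_{k\in I,\,l\in V}\psi(|x_k-x_l|)&\leq6n^2\cC,\label{eq:Cpsi}\\
\sum_{S,S'}\frac{(AA')^p}{r+1}\sum_{k\in I,\,l\in V}\chi\Big(\frac{p(x_k-x_l)}M\Big)&\leq2n^2\cC.\label{eq:Cchi}
\end{align}

\medskip\noindent\emph{Step 2: large shared entries.}
Define $\gamma\in(0,1)$ by $1-\gamma=(1-1/n)\{1-9/(5p)\}$. Since $\{1-9/(5p)\}^p\geq1/100$ for $p\geq2$,
\begin{equation}\label{eq:gamma}
(1-\gamma)^{-p}\leq100\,\Theta\lambda^p.
\end{equation}
In a pair, call $k\in I$ \emph{heavy} if $x_k\geq\gamma M$, and \emph{light} otherwise. Call a frame heavy or light according as $i$ is heavy or light in its doubled pair. Set
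\[
\cH=\frac1{n+1}\sum_{S,S'}\frac{(AA')^p}{r+1}\,\#\{k\in I:k\text{ is heavy}\}.
\]
Given the doubled pair and $i$, there are at most $N-n$ choices of $j$. Thus
\begin{equation}\label{eq:heavy}
\sum_{\text{heavy frames}}\frac{Q^p}{r}\leq(n+1)(N-n)\cH.
\end{equation}
As $\Delta(a)\Delta(a')\leq Q^p$ when $x_i>x_j$, it follows that $\cL\leq\cH+\cL'$, where $\cL'$ is the contribution of the light frames to $\cL$.

Let $k$ be heavy, and put $t_l=p(\gamma-x_l/M)$ for $l\in S\setminus\{k\}$. Since $A-x_k\leq(1-\gamma)M$, the average of the $t_l$ is at least
\[
p\Big(\gamma-\frac{1-\gamma}{n-1}\Big)=\frac95.
\]
Jensen's inequality gives $\sum_l\chi(t_l)\geq(n-1)\chi(9/5)\geq\frac87(n-1)$. Moreover, $t_l\leq p(x_k-x_l)/M$, and $\chi(t_l)=0$ if $l\in I$ is heavy. Separating $l\in U$ from $l\in I$ and applying \eqref{eq:C1} and \eqref{eq:Gamma}, we get
\begin{equation}\label{eq:H}
\frac87\cH\leq\cC+\cH',\qquad
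\cH'=\frac1{n^2-1}\sum_{S,S'}\frac{(AA')^p}{r+1}\sum_{\substack{k,l\in I\\ l\text{ light}}}\chi\Big(\frac{p(x_k-x_l)}M\Big).
\end{equation}
Consequently $\cL\leq\frac78\cC+\cH'+\cL'$, and it suffices to prove
\begin{equation}\label{eq:goal}
\cH'+\cL'\leq\tfrac18(\cB+\cC).
\end{equation}

\medskip\noindent\emph{Step 3: case (a).}
For $p\geq2$ and $y,z>0$,
\begin{equation}\label{eq:D}
D(z,y)\geq y^{p-2}(z-y)^2,\qquad z^p\leq2y^p+2D(z,y).
\end{equation}
To check these, take $y=1$. The first follows from $z^p\geq z\{1+(p-1)(z-1)\}$. The second is clear for $z\leq1$. For $z>1$ and $t=p(z-1)$, it follows from $z^p=1+t+D(z,1)$ and $D(z,1)\geq t^2/4\geq t-1$.

For a pair with $S\neq S'$, let $x_{\min}$ and $x_{\max}$ be the extreme entries indexed by $S\cup S'$, and put $\omega=1-x_{\min}/x_{\max}$. Let $\varepsilon\geq0$ be such that $\varepsilon^2$ is the largest of the numbers
\[
\Big(\frac{x_ix_j}{AA'}-\frac1{n^2}\Big)^2,\qquad\frac{x_ix_j(a-a')^2}{(AA')^2},\qquad\psi(|x_k-x_l|),
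\]
over $(i,j)\in U\times U'$ and $(k,l)\in I\times V$. By \eqref{eq:Z}, \eqref{eq:Cpsi} and \eqref{eq:D},
\begin{equation}\label{eq:epsilon}
\sum_{S\neq S'}(AA')^p\varepsilon^2\leq Cn^3(\cB+\cC).
\end{equation}

We claim that $\omega\leq6n^2\varepsilon$. If $I\neq\emptyset$, then $A,A'\leq nx_{\max}$ gives $|x_k-x_l|\leq n\varepsilon x_{\max}$ on $I\times V$, so $\omega\leq2n\varepsilon$. If $I=\emptyset$, rescale so that $AA'=n^2$ and put $\eta=n^2\varepsilon$. We may assume $\eta\leq1/2$. Then $|x_ix_j-1|\leq\eta$ on $U\times U'$, so any two entries indexed by $U$ have ratio at least $1-2\eta$, and likewise for $U'$. For any frame of this pair, $aa'\geq1/2$ and $|a-a'|\leq\sqrt2\eta$, so $a/a'$ and $a'/a$ are at least $1-2\eta$. Since $a/(n-1)$ and $a'/(n-1)$ are averages of entries indexed by $U$ and $U'$, respectively, $1-\omega\geq(1-2\eta)^3\geq1-6\eta$. This proves the claim.

A light frame with $a\geq a'$ satisfies $a+x_i\leq a/(1-\gamma)$. Hence \eqref{eq:gamma} gives $Q^p\leq100\Theta\{\lambda a(a'+x_i+x_j)\}^p$. The symmetry $R\leftrightarrow R'$, followed by \eqref{eq:sym}, \eqref{eq:D}, the claim and \eqref{eq:epsilon}, yields
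\begin{align*}
\cW:=\sum_{\text{light frames}}\omega^2Q^p
&\leq200\Theta\sumf\omega^2\EE(Z^p)\\
&\leq C\Theta n^2\Big\{\sum_{S\neq S'}\omega^2(AA')^p+\cB\Big\}\leq Cn^9\Theta(\cB+\cC).
\end{align*}
If $x_i>x_j$, then $\Delta(a)\Delta(a')\leq p^2(1-x_j/x_i)^2Q^p\leq p^2\omega^2Q^p$. Thus $\cL'\leq Cp^2\cW/(nN)$.

For a nonzero term of $\cH'$, each of the at least $N/2$ indices $j\notin S\cup S'$ gives a light frame $(S\setminus\{l\},S'\setminus\{l\},l,j)$ with doubled pair $(S,S')$. The value of $\omega$ for this frame satisfies $\chi(p(x_k-x_l)/M)\leq p^2\omega^2$. A frame arises for at most $n-1$ values of $k$, so also $\cH'\leq Cp^2\cW/(nN)$. Altogether,
\[
\cH'+\cL'\leq\frac{Cp^2n^8\Theta}{N}(\cB+\cC),
\]
which gives \eqref{eq:goal} when $C_1$ is large enough.

\medskip\noindent\emph{Step 4: case (b).}
Now $\lambda^p\leq e$, so $(1-\gamma)^{-p}\leq C\Theta$.

By symmetry, $\cH'$ is at most twice the sum of its terms with $A\leq A'$. By \eqref{eq:Gamma}, such a term is at most $\Gamma(S,S',k,l)$, and we may assume $x_k>x_l$. For $j\notin S\cup S'$, put $S''=(S'\setminus\{l\})\cup\{j\}$. The function $t\mapsto t^p-(t-\delta)^p$ is increasing on $[\delta,\infty)$, and its quotient by $t^p$ is decreasing. Since $x_{S''}\geq A'-x_l\geq\max\{\delta,(1-\gamma)A'\}$,
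\[
\Gamma(S,S'',k,l)\geq\tfrac12(1-\gamma)^p\,\Gamma(S,S',k,l).
\]
The left-hand side is a term of \eqref{eq:C1}. There are at least $N/2$ choices of $j$, and each term of \eqref{eq:C1} arises at most $n$ times. Therefore
\begin{equation}\label{eq:Hprime}
\cH'\leq\frac{Cn\Theta}N\,\cC.
\end{equation}
In particular, \eqref{eq:H} gives $\cH\leq\cC$ when $C_1$ is large enough.

A light frame with $x_i>x_j$ and $a'\geq a$ satisfies $A'\leq a'+x_i\leq A'/(1-\gamma)$, whence $\Delta(a)\Delta(a')\leq C\Theta(AA')^p\psi(x_i-x_j)$. Using $R\leftrightarrow R'$ and $r\leq n$, we get
\begin{equation}\label{eq:M}
\cL'\leq\frac{C\Theta}N\cM,\qquad
\cM=\sum_{S\neq S'}\frac{(AA')^p}{r^2}\sum_{i\in U,\,j\in U'}\psi(|x_i-x_j|).
\end{equation}
A pair contributes at most $(AA')^p$ to $\cM$.

Group the pairs according to $(I,V)$. The total $A+A'=2x_I+x_V$ is constant on each group. All comparisons below take place within a group and are homogeneous, so we normalize $A+A'=2n$ in each group. Let $K\geq2048$ be a constant to be chosen. We split $\cM=\cM_1+\cM_2+\cM_3+\cM_4$ by assigning each group to the first of the following cases that applies.

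\smallskip\noindent(1) \emph{$r\leq n/2$.}
We have $\psi(s+t)\leq4\psi(s)+4\psi(t)$. Inserting $x_k$ between $x_i$ and $x_j$ and averaging over $k\in I$ gives
\[
\frac1{r^2}\sum_{i\in U,\,j\in U'}\psi(|x_i-x_j|)\leq\frac8{rn}\sum_{k\in I,\,l\in V}\psi(|x_k-x_l|).
\]
By \eqref{eq:Cpsi}, $\cM_1\leq Cn\cC$.

\smallskip\noindent(2) \emph{$\bar x_V\leq1/2$.}
Then $I\neq\emptyset$ and $|I|(\bar x_I-\bar x_V)=n(1-\bar x_V)\geq n/2$. As $p/M\geq1/2$, Jensen's inequality shows that the inner sum in \eqref{eq:Cchi} is at least $2r|I|\,\chi(n/(4|I|))\geq rn/10$. Hence $\cM_2\leq Cn\cC$.

\smallskip\noindent(3) \emph{$\sum_{l\in V}x_l^3\geq Kn$.}
Since $\gamma\leq3/n$, every frame with $x_i\geq8$ is heavy. Since $r>n/2$, we have $\bar x_{U'}\leq4$. For $i\in U$ with $x_i\geq8$, Jensen's inequality and $x_i\leq2n$ give
\[
\frac1r\sum_{j\in U'}Q^p\geq(AA')^p\Big(1+\frac{x_i-4}{2n}\Big)^p
\geq(AA')^pe^{v(x_i-4)/4}\geq c\,\Theta x_i^3(AA')^p.
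\]
The entries of size at least $8$ contribute at least $(K-1024)n\geq Kn/2$ to $\sum_{l\in V}x_l^3$. Summing over $i$ and over the pairs, and using $S\leftrightarrow S'$ and \eqref{eq:heavy}, we obtain $\cM_3\leq CN\cH/(K\Theta)$.

\smallskip\noindent(4) \emph{The remaining groups.}
Here
\begin{equation}\label{eq:regular}
r>\frac n2,\qquad x_V>r,\qquad\sum_{l\in V}x_l^2\leq(K+2)n,\qquad\max_{l\in V}x_l\leq(Kn)^{1/3}.
\end{equation}
Put $L=\sqrt{n/v}\geq n^{3/8}$. By choosing $n_0$ large in terms of $K$, we can make $\max_{l\in V}x_l/L$ smaller than any prescribed absolute constant.

Generate a uniform frame in the group as follows. Order $V$ at random and divide it into $r$ consecutive blocks of two. Let the first block be $(i,j)$, and split each other block between $R$ and $R'$ by an independent fair coin. Given the ordering, $Y=a-a'$ is a Rademacher sum. Its coefficients are the differences within these $r-1$ blocks, and its variance $s^2$ is at most $(K+2)n$.

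If $s\leq L/3$, then the fourth moment bound $3s^4$ shows that the conditional expectation of $Y^2\mathbf 1_{\{|Y|\leq L\}}$ is at least $2s^2/3$. If $s>L/3$, then the Berry--Esseen theorem \citep[Section~XVI.5]{F} bounds the Kolmogorov distance between the conditional law of $Y/s$ and the standard normal law by $C\max_{l\in V}x_l/s$. The conditional probability of $L/2<Y\leq L$ is thus at least $cL/s$. In both cases, the conditional expectation is at least $c_Kv^{-3/2}s^2$, where $c_K>0$ depends only on $K$.

Let $\sigma^2=\EE[(x_i-x_j)^2]$. Given any one of the last $r-1$ blocks, \eqref{eq:regular} shows that the conditional mean of $x_ix_j$ is at least
\[
\frac{\{r-2(Kn)^{1/3}\}^2-(K+2)n}{4r^2}\geq\frac18
\]
for $n\geq n_0$. Hence $\EE(x_ix_js^2)\geq(r-1)\sigma^2/8$, and after decreasing $c_K$,
\begin{equation}\label{eq:anticoncentration}
\EE\big[x_ix_jY^2\mathbf 1_{\{|Y|\leq L\}}\big]\geq c_Knv^{-3/2}\sigma^2.
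\end{equation}

If $|Y|\leq L$, then $AA'$ and both values of $Z/\lambda$ are products of two numbers with sum $2n$ and difference at most $2L$. They are therefore at least $n^2-L^2=n^2(1-1/p)$. For such a frame, Taylor's formula and \eqref{eq:Z} give
\[
\EE[D(Z,AA')]\geq cp^2n^{2p-4}x_ix_jY^2.
\]
The group has $\binom{2r}r r^2$ frames. By \eqref{eq:anticoncentration}, it contributes at least $c\,c_K\binom{2r}rp^2n^{2p-3}v^{-3/2}\sigma^2$ to $\cB$. It contributes at most $\binom{2r}rp^2n^{2p-2}\sigma^2$ to $\cM$, because $\psi(t)\leq p^2t^2/(AA')$ and $AA'\leq n^2$. Thus $\cM_4\leq C_Knv^{3/2}\cB$, with $C_K$ depending only on $K$.

\smallskip
Combining the four cases with \eqref{eq:Hprime}, \eqref{eq:M} and $\cH\leq\cC$, we arrive at
\[
\cH'+\cL'\leq\Big(\frac{Cn\Theta}N+\frac CK\Big)\cC+\frac{C_Kv^{3/2}n\Theta}N\,\cB.
\]
Choosing first $K$, then $n_0$ and $C_1$, gives \eqref{eq:goal}.

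\subsection{Proof of Theorem~\ref{thm:short}}

For part (a), consider a positive population of size $n+1$. The case $p=1$ is trivial.

\medskip\noindent\emph{Part (a) for $1<p\leq2$.}
For $z>0$ and $z+t>0$, put
\[
\Phi(z,t)=D(z,z+t)=p(p-1)\int_0^1\frac{s\,t^2}{(z+st)^{2-p}}\,ds.
\]
This function is jointly convex, since the square of a linear function divided by a positive concave function is convex; this property of $D$ is well known \citep{BB}. With $\mu=1+1/n$, the bound $z+s\mu t\leq\mu(z+st)$ gives $\Phi(z,\mu t)\geq\mu^p\Phi(z,t)$ whenever $z+\mu t>0$. The reverse martingale property gives $b_k-b_{k+1}=\EE[D(\bar X_k,\bar X_{k+1})]$. By exchangeability and Jensen's inequality, conditionally on $(\bar X_n,X_{n+1})$,
\[
b_{n-1}-b_n=\EE\,\Phi\Big(\bar X_{n-1},\frac{X_{n+1}-\bar X_{n-1}}n\Big)
\geq\EE\,\Phi\Big(\bar X_n,\frac{X_{n+1}-\bar X_n}n\Big)\geq\mu^p(b_n-b_{n+1}).
\]
Also $b_n\leq\mu^pb_{n+1}$, since $\bar X_n\leq\mu\bar X_{n+1}$. Hence $(b_{n-1}-b_n)b_{n+1}\geq(b_n-b_{n+1})b_n$, which is \eqref{eq:LC}.

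\medskip\noindent\emph{Part (a) for $2<p\leq\kappa n-C_0$.}
Taking $C_0\geq97\kappa$, we have $n\geq97$ and $p\leq\kappa(n-16)$. We may assume that the population is nonconstant with mean $1$, so that $b_{n+1}=1$. Put $W=(1-X_1)/n$ and $W'=(1-X_2)/n$. Then $-1\leq W\leq1/n$ and $\EE(W)=0$. At most $n$ entries are below the mean, so $\EE(W_-)=\EE(W_+)\leq1/(n+1)$. Define
\[
\begin{gathered}
q=p-1,\qquad G=(1+W)^q,\qquad P=(1+W)^p,\qquad y=(1+1/n)^q-1,\qquad\rho=\frac{ny}q,\\
d=\EE(P)-1>0,\qquad h=\EE(WG)=\EE[W(G-1)]>0,\qquad\eta=(n+1)h.
\end{gathered}
\]
Then $b_n=\EE(P)$ and $\EE(G)=1+d-h$. By \eqref{eq:kappa}, $\rho\leq1+q/(\kappa n)\leq2-16/n$.

The mean of $X_3,\ldots,X_{n+1}$ equals
\[
(1+W)(1+W')+\frac{W+W'}{n-1}-WW'.
\]
Bound its $p$th power below by the tangent line at $(1+W)(1+W')$, and use the sampling identity
$n\EE[f(W)g(W')]=(n+1)\EE[f(W)]\EE[g(W)]-\EE[f(W)g(W)]$. This gives
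\begin{align}
n(b_{n-1}-b_n^2)&\geq-\Var(P)+\frac{2p}{n-1}\{\eta\,\EE(G)-\EE(WG^2)\}-p\{\eta h-\EE(W^2G^2)\}\notag\\
&=d^2-\EE[(P-1)^2-pW^2G^2]+2ph-\frac{2p}{n-1}\EE[W(G-1)^2]\notag\\
&\qquad+\frac{n+1}{n-1}\,ph\,(2d-\eta),\label{eq:tangent}
\end{align}
where we used $\EE(WG^2)=2h+\EE[W(G-1)^2]$.

We bound the two remaining expectations. Since $P-1=(G-1)+WG$, the Cauchy--Schwarz inequality and the convexity of $t\mapsto t^q$ give
\[
(P-1)^2-pW^2G^2\leq\frac pq(G-1)^2\leq p\rho\,W(G-1).
\]
Next, write $h=h_1+h_2$, with $h_1=\EE(W_+|G-1|)\leq y/(n+1)$ and $h_2=\EE(W_-|G-1|)$. By the Cauchy--Schwarz inequality and $h_2^2\geq h^2-2hh_1$,
\[
\EE[W(G-1)^2]\leq yh_1-(n+1)h_2^2\leq(3y-\eta)h.
\]
Substituting both bounds in \eqref{eq:tangent}, we obtain
\begin{equation}\label{eq:reduced}
\frac{n(b_{n-1}-b_n^2)}{ph}\geq2-\rho+2d-\eta+\frac{(n+1)d^2}{p\eta}-\frac{6y}{n-1}.
\end{equation}

Let $\phi(w)=(1+w)^p-1-pw$, so that $d=\EE[\phi(W)]$, and set
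\[
d_0=\frac nq\,\phi(1/n)=\Big(1+\frac1n\Big)\rho-1,\qquad\theta=\min\{1,d/d_0\}.
\]
Taylor's formula gives $d_0\geq p/(2n)$. We claim that $\eta\leq d+\theta$. The bound $\eta\leq d+1$ follows from $(n+1)W\leq1+W$. For the other bound, consider
\[
F(w)=\alpha\phi(w)-w\{(1+w)^q-1\},\qquad\alpha=\frac{1+d_0}{(n+1)d_0}.
\]
We have $F(0)=F'(0)=F(1/n)=0$, so $F''(w_0)=0$ for some $w_0\in(0,1/n)$. Moreover,
\[
F''(w)=q(1+w)^{q-2}\{p(\alpha-1)(1+w)+q-1\},
\]
and the affine factor is positive at $w=-1$. Thus $F$ is convex on $[-1,w_0]$ and concave on $[w_0,1/n]$, which forces $F\geq0$ on $[-1,1/n]$. The inequality $\EE[F(W)]\geq0$ reads $\eta\leq d+d/d_0$, and the claim follows.

As $d\geq\theta d_0$, the claim implies
\[
2d-\eta\geq\theta(d_0-1)\geq-\theta(2-\rho),\qquad
\frac{(n+1)d^2}{p\eta}\geq\theta\,\frac{(n+1)d_0^2}{p(1+d_0)}=\theta\,\frac{nd_0^2}{p\rho}\geq\theta\,\frac p{8n}.
\]
Since $y\leq2p/n$, the right-hand side of \eqref{eq:reduced} is at least
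\[
(1-\theta)\frac{16}n+\theta\frac p{8n}-\frac{12p}{n(n-1)}.
\]
The subtracted term is at most $12\kappa/n<16/n$, and it is at most $p/(8n)$ because $n\geq97$. This proves part (a).

\medskip\noindent\emph{Part (b).}
Let $p\geq2$, and consider the population $(0,1,\ldots,1)$ of any size $N\geq n+1$. A sample of size $k$ contains the zero with probability $k/N$, so
\begin{equation}\label{eq:beta}
\beta_k:=Nb_k=N-k+g(k),\qquad g(t)=t(1-1/t)^p.
\end{equation}
Here $g''(t)=p(p-1)t^{-3}(1-1/t)^{p-2}$ and $g'(n+1)=(1+v)/\Theta\leq1$. By the mean value theorem,
\begin{align}
\beta_{n-1}\beta_{n+1}-\beta_n^2
&=\beta_{n+1}(\beta_{n-1}-2\beta_n+\beta_{n+1})-(\beta_n-\beta_{n+1})^2\notag\\
&\leq\beta_{n+1}\frac{(n+1)^2v^2}{(n-1)^3\Theta}-\Big(1-\frac{1+v}\Theta\Big)^2.\label{eq:example}
\end{align}
For $N=n+1$ we have $\beta_{n+1}=(n+1)/\Theta$, so this is negative whenever
\[
\frac{\Theta-1}v>1+\Big(\frac{n+1}{n-1}\Big)^{3/2}.
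\]
The right-hand side is at most $2+C/n$. If $p\geq\kappa n+C_0$, then $\Theta\geq e^{p/(n+1)}$ and \eqref{eq:kappa} give
\[
\frac{\Theta-1}v\geq\frac n{n+1}\Big(1+\frac p{\kappa(n+1)}\Big)\geq2-\frac3n+\frac{C_0}{3n}.
\]
Part (b) follows for $C_0$ large enough.

\subsection{Proof of Theorem~\ref{thm:length}}

If $v\geq3$, then $(1+v)/\Theta\leq(1+v)2^{-v}\leq1/2$. Since $\beta_{n+1}\leq N$, the right-hand side of \eqref{eq:example} is at most $18Nv^2/(n\Theta)-1/4$. This proves the last assertion of the theorem, and hence the lower bound in \eqref{eq:length} for $v\geq3$. For $v<3$, that bound follows from $N^*(n,p)>n\geq e^{-3}n\Theta$.

For the upper bound, Theorem~\ref{thm:short}(a) allows us to assume $p>\max\{2,\kappa n-C_0\}$. Enlarge $n_0$ so that $\kappa n-C_0\geq n$ for $n\geq n_0$. If $n\geq n_0$ and $v\leq n^{1/4}$, then $v\geq1$, and Lemmas~\ref{lem:identity} and~\ref{lem:absorb}(b) give $N^*(n,p)\leq Cv^{3/2}n\Theta$. Otherwise $n\leq C(1+v)^4$, and Lemmas~\ref{lem:identity} and~\ref{lem:absorb}(a) give
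\[
N^*(n,p)\leq Cv^2n^{10}\Theta\leq C(1+v)^{38}n\Theta.
\]

\subsection{Proof of Corollary~\ref{cor:whole}}

Let $2\leq n\leq N-1$. If $p\leq\kappa n-C_0$, then \eqref{eq:LC} holds by Theorem~\ref{thm:short}(a). Otherwise $n\leq p+C_0$, and Theorem~\ref{thm:length} gives $N^*(n,p)\leq Cp^{39}(3/2)^p$. This is at most $N$ in the stated range of $p$, provided the constant in the corollary is large enough. Finally, if $(3/2)^p\geq3N$, then \eqref{eq:beta} gives
\[
\beta_1\beta_3=(N-2)^2-1+3(N-1)(2/3)^p<(N-2)^2\leq\beta_2^2,
\]
so \eqref{eq:LC} fails at $n=2$.

\end{document}
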